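\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{\LARGE \bf
The optimal rate of Tikhonov regularization with randomly linearized constraints for monotone v-GNE problems
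}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A monotone game with shared convex constraints may have a continuum of variational equilibria. Tatarenko and Hacker showed that a Tikhonov-regularized iteration, which linearizes one random constraint per step, converges in mean square to the equilibrium of least norm. Their theorem gives no rate. We determine the best rate of this algorithm up to a logarithmic factor. Let the Tikhonov path be H\"older regular of order $\gamma$, let the pseudo-gradient be $\theta$-H\"older, and let the constraints be smooth and of constant rank. Then suitable parameters bring the $k$-th iterate within distance $\mathcal{O}(k^{-\gamma/(2+(2-\theta)\gamma)}\log^3k)$ of that equilibrium, almost surely and in root mean square. A four-player game shows that no choice of parameter sequences gives a larger exponent. For affine games the optimal exponent is $1/3$, with no regularity assumption. Under the original hypotheses on the game, we also obtain almost sure convergence and weaken the parameter conditions to ones that are necessary and sufficient when the regularization is nonincreasing.
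\end{abstract}

\section{Introduction}\label{sec:intro}

In a generalized Nash equilibrium problem, selfish agents must jointly respect constraints on common resources \cite{facchinei2007gnep}. The solutions that are usually computed are the variational equilibria (v-GNEs), which solve one variational inequality (VI) over the joint feasible set \cite{facchinei2007vi}. A merely monotone game can have many of them, and one must be selected \cite{benenati2023}. Tikhonov regularization selects the v-GNE $x^\dagger$ of least norm \cite{BakPolyak74,FaccPang}.

Tatarenko and Hacker \cite{TH} combine this regularization with random feasibility steps \cite{polyak2001random,nedic2011random,wang2015incremental}, so that each iteration handles the linearization of only one constraint. Their main theorem states that $\E\|x^k-x^\dagger\|^2\to0$, provided that the step sizes $\alpha_k$ and the regularization parameters $\eps_k$ satisfy
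\begin{equation}\label{eq:old}
\begin{gathered}
\frac{\alpha_{k-1}}{\alpha_k}\to1,\quad \sum_k\alpha_k^2<\infty,\quad \eps_k\to0,\\
\sum_k\alpha_k\eps_k=\infty,\quad \frac{|\eps_{k-1}-\eps_k|}{\alpha_k\eps_k^2}\to0 .
\end{gathered}
\end{equation}
This theorem leaves two questions open.

The first is how fast the selection takes place. Rates under additional regularity are listed as future work in \cite{TH}. Iusem, Jofr\'e and Thompson \cite{IJT} prove almost sure convergence of a closely related scheme, even with a noisy operator, but their rates concern infeasibility and a gap function. Gap functions are also the measure of progress in other random projection methods for merely monotone VIs \cite{cui,chakraborty}. Without constraint sampling, regularized forward steps have known rates for the gap and the selection objective \cite{kaushik} and for the last-iterate residual \cite{chen,kim}. Gaps and residuals vanish at every v-GNE, so they do not measure selection. Rates in distance to the least-norm solution are available for regularized stochastic gradient descent \cite{kassing}, which concerns unconstrained minimization. We know of no such rate, and no matching lower bound, for monotone games with sampled constraints.

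The second question is which parameters are admissible. For $\alpha_k\sim k^{-a}$ and $\eps_k\sim k^{-b}$, conditions~\eqref{eq:old} force $a>1/2$ and $a+b<1$. The second restriction matters for the first question, because the best rate turns out to be attained on the line $a+b=1$.

\emph{Contributions.} We answer both questions for the algorithm of \cite{TH}, which we leave unchanged.
\begin{enumerate}
\item Under the assumptions of \cite{TH} on the game, we prove convergence for a larger class of parameters, and almost sure convergence under~\eqref{eq:old} (Theorem~\ref{thm:conv}). For nonincreasing $\eps_k$, the new conditions are also necessary. The admissible powers are exactly $0<b<a$, $a+b\le1$.
\item We give a last-iterate rate for every admissible pair $(a,b)$ (Theorem~\ref{thm:rate}). The best pair yields $\|x^k-x^\dagger\|=\mathcal{O}(k^{-\kappa^\star}\log^3k)$, where
\begin{equation}\label{eq:kstar}
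\kappa^\star:=\frac{\gamma}{2+(2-\theta)\gamma},
\end{equation}
and $\gamma$, $\theta$ are the H\"older exponents of the Tikhonov path and of the pseudo-gradient. Neither strict complementarity nor uniqueness of the multipliers is assumed.
\item We construct a game for which the error is not $o(k^{-\kappa^\star})$, whatever positive sequences $(\alpha_k)$ and $(\eps_k)$ are used (Theorem~\ref{thm:lower}).
\end{enumerate}
For affine games, inserting rates into the proof in \cite{TH} gives the exponent $1/4$, whereas $\kappa^\star=1/3$. We obtain the improvement by following the projections of the iterates onto a manifold of active constraints. This device is taken from the shadow sequences of Davis, Drusvyatskiy and Jiang \cite{DDJ}. Here it has to cope with infeasible iterates, weakly active constraints and a vanishing modulus of strong monotonicity.

\section{Preliminaries and problem formulation}\label{sec:prelim}

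\emph{Notation.} Norms are Euclidean, $[s]_+:=\max\{s,0\}$, and $\Pi_Y$ is the projection onto a closed convex set $Y\ne\emptyset$. Recall that, for $z\in Y$,
\begin{equation}\label{eq:fejer}
\|\Pi_Y(y)-z\|^2\le\|y-z\|^2-\dist(y,Y)^2 .
\end{equation}
A point $x\in Y$ solves $\mathrm{VI}(Y,F)$ if $\inner{F(x)}{z-x}\ge0$ for all $z\in Y$. The letters $c$ and $C$, without subscripts, denote positive deterministic constants that may change between occurrences.

\subsection{Generalized Nash equilibrium problems}

We adopt the model of \cite{TH}. Player $\nu\in\{1,\ldots,n\}$ picks $x_\nu$ in a closed interval $A_\nu$ and has a cost $J_\nu(x)$ that is convex and differentiable in $x_\nu$. The pseudo-gradient is $F:=(\partial J_\nu/\partial x_\nu)_{\nu=1}^n$. With $A:=A_1\times\cdots\times A_n$ and convex functions $g_1,\ldots,g_m:\R^n\to\R$, the feasible set is
\[
S:=\{x\in A: g_i(x)\le0,\ i=1,\ldots,m\}.
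\]

\begin{assumption}[Standing assumptions \cite{TH}]\leavevmode
\begin{enumerate}
\item[(A1)] $\inner{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in A$;
\item[(A2)] $A$ is bounded and $S\neq\emptyset$;
\item[(A3)] the restriction of $F$ to $A$ is continuous;
\item[(A4)] $g_1,\ldots,g_m$ are differentiable;
\item[(A5)] on each bounded set, for some constant $C$,
\[
\dist(x,S)\le C\max\big\{\max_{i\le m}[g_i(x)]_+,\ \dist(x,A)\big\}.
\]
\end{enumerate}
\end{assumption}

Slater's condition implies (A5), and so does affinity of the $g_i$ \cite[Lemma~1]{TH}. We write the box $A$ as $\{g_i\le0,\ m<i\le m+2n\}$ with affine $g_i$. By (A5), every direction that satisfies the linearized active constraints at $x\in S$ is tangent to $S$. Hence, the gradients of the active constraints generate the normal cone of $S$ at $x$, and solutions of VIs over $S$ have KKT multipliers.

\subsection{Variational equilibria and the Tikhonov path}

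We use the following classical facts \cite[Secs.~2.2, 2.3, 12.2]{FaccPang}. The set $Z^\star$ of v-GNEs, i.e., of solutions of $\mathrm{VI}(S,F)$, is nonempty, compact and convex, and
\begin{equation}\label{eq:minty}
Z^\star=\{x\in S:\inner{F(z)}{x-z}\le0\ \text{ for all } z\in S\}.
\end{equation}
Let $x^\dagger:=\Pi_{Z^\star}(0)$ and $F_\eps(x):=F(x)+\eps x$. For $\eps>0$, $\mathrm{VI}(S,F_\eps)$ has exactly one solution $x(\eps)$, and $x(\eps)\to x^\dagger$ as $\eps\downarrow0$.

The next conditions are needed only for rates. Let $\cA:=\{i\le m+2n: g_i(x^\dagger)=0\}$.

\begin{assumption}[Regularity]\leavevmode
\begin{enumerate}
\item[(R1)] For some $\gamma\in(0,1]$ and all small $\eps>\eps'>0$,
\[
\|x(\eps)-x(\eps')\|\le C\big(\eps^\gamma-(\eps')^\gamma\big).
\]
\item[(R2)] $F$ is H\"older continuous on $A$ with exponent $\theta\in(0,1]$. Near $x^\dagger$, the gradients $\nabla g_i$, $i\in\cA$, are Lipschitz continuous, and each subfamily of them has constant rank.
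\end{enumerate}
\end{assumption}

Condition (R1) gives $\|x(\eps)-x^\dagger\|\le C\eps^\gamma$. The rank condition is Janin's constraint qualification \cite{janin}. It holds if the active constraints are affine, and also if their gradients at $x^\dagger$ are linearly independent. Condition (R1) is automatic for a large class of games.

\begin{lemma}\label{lem:path}
Let (A1)--(A3) hold.
\begin{enumerate}
\item If $F$ and the $g_i$ are semialgebraic, e.g., polynomial, then (R1) holds for some $\gamma$. It holds for every $\gamma\in(0,1]$ with $\|x(\eps)-x^\dagger\|=\mathcal{O}(\eps^\gamma)$.
\item If $F$ and the $g_i$ are affine, then (R1) holds with $\gamma=1$.
\end{enumerate}
\end{lemma}

This lemma is proved in the Appendix.

\subsection{Problem statement}

The questions raised in Section~\ref{sec:intro} concern Algorithm~\ref{alg:main} below.

\begin{problem}\label{prob:main}
Determine
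\begin{enumerate}
\item the step sizes and the nonincreasing regularization parameters for which $x^k\to x^\dagger$ in mean square in every game satisfying (A1)--(A5);
\item the largest exponent $\kappa$ such that, for suitable parameters, $\|x^k-x^\dagger\|\le k^{-\kappa+o(1)}$ almost surely (a.s.) in every game that also satisfies (R1) and (R2).
\end{enumerate}
\end{problem}

\section{Main results}\label{sec:main}

\subsection{The algorithm}

Let $H_i(y):=\{x: g_i(y)+\inner{\nabla g_i(y)}{x-y}\le0\}$. By convexity, $S\subseteq H_i(y)$.

\begin{algorithm}[!ht]
\caption{The method of Tatarenko and Hacker \cite{TH}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in A$; deterministic $\alpha_k>0$, $\eps_k>0$, $k\in\N$
\For{$k=0,1,2,\ldots$}
\State sample $i_k$ uniformly from $\{1,\ldots,m\}$, independently of the past
\State $y^k\gets x^k-\alpha_kF_{\eps_k}(x^k)$
\State $x^{k+1}\gets\Pi_{C_k}(y^k)$, where $C_k:=A\cap H_{i_k}(y^k)$
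\EndFor
\end{algorithmic}
\end{algorithm}

We write $\E_k$ for the expectation given $i_0,\ldots,i_{k-1}$, and
\[
d_k:=\dist(x^k,S),\qquad \tau_k:=\alpha_k\eps_k,\qquad \beta_k:=\alpha_k\log k .
\]
If $\sum_k\tau_k=\infty$, the \emph{window} $W_k$ is the shortest set $\{k,\ldots,l\}$ with $\tau_k+\cdots+\tau_l\ge1$. By \emph{power laws} we mean
\begin{equation}\label{eq:power}
\begin{gathered}
\alpha_k=\alpha_0(k+1)^{-a},\qquad \eps_k=\eps_0(k+1)^{-b},\\
0<b<a,\qquad a+b\le1 .
\end{gathered}
\end{equation}

In this section both parameter sequences are bounded, so that $M:=\sup_k\max_{x\in A}\|F_{\eps_k}(x)\|<\infty$. Since $S\subseteq C_k\subseteq A$, \eqref{eq:fejer} gives, for all $z\in S$,
\begin{multline}\label{eq:basic}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2\\
-2\alpha_k\inner{F_{\eps_k}(x^k)}{x^k-z}+M^2\alpha_k^2 .
\end{multline}
Moreover, let $z$ solve $\mathrm{VI}(S,F_\eps)$, where $\eps\in\{0,\eps_k\}$. Testing this VI at $\Pi_S(x^k)$ and using (A1) gives, as in \cite{TH},
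\begin{equation}\label{eq:test}
\inner{F_\eps(x^k)}{x^k-z}\ge\eps\|x^k-z\|^2-Cd_k .
\end{equation}

\subsection{Auxiliary results}

The vectors $\lambda\in\R_+^{\cA}$ with $F(x^\dagger)+\sum_{i\in\cA}\lambda_i\nabla g_i(x^\dagger)=0$ form a nonempty convex set. Fix one of them, $\lambda^\dagger$, whose support $\cI$ is maximal, and let
\begin{gather*}
\cJ:=\cA\setminus\cI,\qquad \Gamma:=\{x\in\R^n: g_i(x)=0,\ i\in\cI\},\\
\Sigma:=\Gamma\cap S .
\end{gather*}
The sets $\cI$ and $\cJ$ may be empty. We denote by $\hat x$ any point of $\Gamma$ nearest to $x$.

\begin{lemma}[Local geometry]\label{lem:geom}
Let (A1)--(A5) and (R2) hold, and let $x$ range over a small neighborhood of $x^\dagger$.
\begin{enumerate}
\item\label{g:v} There is $v\in\R^n$ such that $\inner{\nabla g_i(x^\dagger)}{v}$ is zero for $i\in\cI$ and at most $-1$ for $i\in\cJ$.
\item\label{g:indep} If $\mathcal{Q}\subseteq\cA$ and the $\nabla g_i(x)$, $i\in\mathcal{Q}$, are linearly independent, then $\|\xi\|\le C\|\sum_{i\in\mathcal{Q}}\xi_i\nabla g_i(x)\|$ for all $\xi\in\R^{\mathcal{Q}}$.
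\item\label{g:normal} $x-\hat x=\sum_{i\in\cI}\xi_i\nabla g_i(\hat x)$ for some $\xi$ with $\|\xi\|\le C\|x-\hat x\|$.
\item\label{g:mult} Let $f=\sum_{i\in\cA}\mu_i\nabla g_i(x)$, with $\mu_i\ge0$ for $i\in\cJ$. Then the $\mu_i$, $i\in\cI$, can be changed, without changing $f$, so that
\[
\|\mu-\lambda^\dagger\|\le C\big(\|f+F(x^\dagger)\|+\|x-x^\dagger\|\big).
\]
\item\label{g:sharp} As $x\in A$ and $w\in\Sigma$ tend to $x^\dagger$ and $\eps\to0$,
\begin{multline}\label{eq:sharp}
\inner{F_\eps(x)}{x-w}\ge c\dist(x,\Sigma)\\
-C\dist(x,S)-o(1)\|x-w\| .
\end{multline}
In particular, $x(\eps)\in\Sigma$ for small $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{g:v}) Otherwise, Motzkin's transposition theorem gives $\xi$ with $\sum_{i\in\cA}\xi_i\nabla g_i(x^\dagger)=0$ whose components in $\cJ$ are nonnegative and not all zero. For small $t>0$, $\lambda^\dagger+t\xi$ would be a multiplier with larger support.

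\ref{g:indep}) By (R2), the same subfamily is independent at $x^\dagger$. There are finitely many subfamilies, so the claim follows by continuity.

\ref{g:normal}) Let $\cI_1\subseteq\cI$ index a basis of the span of the $\nabla g_i(x^\dagger)$, $i\in\cI$. By (R2), it indexes a basis of the corresponding span at all nearby points. Hence, each $g_i$, $i\in\cI$, is constant near $x^\dagger$ on the manifold $\{g_i=0,\ i\in\cI_1\}$, and $\Gamma$ coincides locally with this manifold. Now apply the Lagrange multiplier rule and~\ref{g:indep}).

\ref{g:mult}) By the basis property, there is $\xi\in\R^{\cI_1}$ with
\[
f-\sum_{i\in\cI}\lambda_i^\dagger\nabla g_i(x)=\sum_{i\in\cI_1}\xi_i\nabla g_i(x)+\sum_{i\in\cJ}\mu_i\nabla g_i(x).
\]
The left side is $f+F(x^\dagger)+\mathcal{O}(\|x-x^\dagger\|)$. At $x=x^\dagger$, a combination of the form on the right vanishes only if all its coefficients do, as the inner product with $v$ and the independence show. By compactness and continuity, its norm is at least $c$ times the norm of its coefficients for $x$ near $x^\dagger$. Take $\mu_i:=\lambda_i^\dagger+\xi_i$ on $\cI_1$ and $\mu_i:=\lambda_i^\dagger$ on $\cI\setminus\cI_1$.

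\ref{g:sharp}) Near $x^\dagger$, $\Sigma$ is described by $g_i=0$, $i\in\cI_1$, and $g_i\le0$, $i\in\cJ$. By~\ref{g:v}), this system satisfies the Mangasarian--Fromovitz condition. Thus, the distance to its solution set is locally bounded by a multiple of its violation \cite{robinson}. Since $[g_i(x)]_+\le C\dist(x,S)$ and $|g_i|=2[g_i]_+-g_i$,
\[
c\dist(x,\Sigma)\le-\sum_{i\in\cI}\lambda_i^\dagger g_i(x)+C\dist(x,S).
\]
For $i\in\cI$ we have $g_i(w)=0$, so $g_i(x)=\inner{\nabla g_i(x^\dagger)}{x-w}+o(1)\|x-w\|$. Also, $F_\eps(x)=-\sum_{i\in\cI}\lambda_i^\dagger\nabla g_i(x^\dagger)+o(1)$. These relations give~\eqref{eq:sharp}. Finally, take $x=x(\eps)$ and a nearest $w\in\Sigma$. The left side of~\eqref{eq:sharp} is then nonpositive, which forces $x=w$ for small $\eps$.
\end{proof}

\subsection{Asymptotic feasibility}

We need summed and high-probability versions of the feasibility estimate \cite[Lemma~5]{TH}. Step~1 below is the contraction argument from that lemma.

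\begin{lemma}\label{lem:feas}
Let (A2)--(A5) hold, let $(\eps_k)$ be bounded, and let $\alpha_k\to0$.
\begin{enumerate}
\item\label{f:mean} $\E d_k^2\to0$, and $\sum_{j=k}^l\E d_j^2\le C\big(\E d_k^2+\sum_{j=k}^l\alpha_j^2\big)$ for all $k\le l$.
\item\label{f:tail} For the power laws~\eqref{eq:power}, there is $D>0$ such that, for all large $K$, the event
\[
\Omega_K:=\{d_k\le D\beta_k\ \text{ for all } k\ge K\}
\]
has probability at least $1-K^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} By~\eqref{eq:fejer}, $d_{k+1}^2\le\dist(y^k,S)^2-\dist(y^k,C_k)^2$. The points $y^k$ stay in a bounded set, on which $\|\nabla g_i\|\le G$ for some $G>0$. With conditional probability at least $1/m$, the index $i_k$ maximizes $g_i(y^k)$ over $i\le m$. In that case, by (A5),
\begin{align*}
\dist(y^k,C_k)&\ge\max\{\dist(y^k,A),[g_{i_k}(y^k)]_+/G\}\\
&\ge c\dist(y^k,S).
\end{align*}
Let $\pi_k:=d_{k+1}/\dist(y^k,S)$, with $0/0:=0$. For some $q\in(0,1)$ we obtain
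\begin{equation}\label{eq:contr}
0\le\pi_k\le1,\quad \E_k\pi_k^2\le q^2,\quad d_{k+1}\le\pi_kd_k+M\alpha_k .
\end{equation}

\emph{Step 2.} Let $u_k:=\E d_k^2$. Minkowski's inequality gives $\sqrt{u_{k+1}}\le q\sqrt{u_k}+M\alpha_k$. Hence, $u_{k+1}\le qu_k+M^2\alpha_k^2/(1-q)$, so $u_k\to0$, and summation proves~\ref{f:mean}).

\emph{Step 3.} For $N\le k$, \eqref{eq:contr} gives
\[
d_k\le\operatorname{diam}(A)\prod_{j=k-N}^{k-1}\pi_j+M\sum_{j=k-N}^{k-1}\alpha_j .
\]
The product has expectation at most $q^N$. Take $N=\lceil C\log k\rceil$ with $C$ large. For large $k$, by Markov's inequality, the first term exceeds $\alpha_k$ with probability at most $k^{-7}$. The second term is $\mathcal{O}(\beta_k)$. A union bound proves~\ref{f:tail}).
\end{proof}

\subsection{Convergence to the minimum-norm v-GNE}

The first theorem needs no additional regularity. Its proof compares the iterates with $x^\dagger$ itself, which avoids the last condition in~\eqref{eq:old}. Conditions on sums over blocks of indices go back to Bruck \cite{bruck}, and bounded variation of the regularization was used in continuous time in \cite{CPS}.

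\begin{theorem}\label{thm:conv}
Let (A1)--(A5) hold, and let
\begin{subequations}\label{eq:new}
\begin{gather}
\lim_{k\to\infty}\eps_k=0,\qquad\sum_k\tau_k=\infty,\\
\lim_{k\to\infty}\sum_{j\in W_k}\big(\alpha_j^2+|\eps_j-\eps_{j-1}|\big)=0 .
\end{gather}
\end{subequations}
Then $\E\|x^k-x^\dagger\|^2\to0$. Each of~\eqref{eq:old} and~\eqref{eq:power} implies~\eqref{eq:new}, and under either of them $x^k\to x^\dagger$ a.s.
\end{theorem}

\begin{proof}
In all cases $\alpha_k\to0$ and $\sum_{j\in W_k}\tau_j\to1$. Under~\eqref{eq:old}, $\alpha_j^2$ is summable and $|\eps_j-\eps_{j-1}|=o(\tau_j)$. Under~\eqref{eq:power}, $\alpha_j^2=o(\tau_j)$ and $|\eps_j-\eps_{j-1}|$ is summable. Thus, both imply~\eqref{eq:new}.

\emph{Step 1.} Fix $\eta\in(0,1)$. The constants below do not depend on $\eta$. Split $\N$ into consecutive blocks $B_t=\{k_t,\ldots,k_{t+1}-1\}$, each as short as possible with $\eta_t:=\sum_{j\in B_t}\tau_j\ge\eta$. Then $B_t\subseteq W_{k_t}$ and $\eta_t\to\eta$. Let
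\[
e_t:=\sum_{j\in B_t}(\alpha_j^2+d_j^2),\qquad \bar x^t:=\frac1{\eta_t}\sum_{j\in B_t}\tau_jx^j .
\]
By Lemma~\ref{lem:feas}, $\E e_t\to0$. The same lemma gives $\sum_jd_j^2<\infty$ a.s.\ under~\eqref{eq:old}, and $d_j^2=o(\tau_j)$ a.s.\ under~\eqref{eq:power}. In these two cases, $e_t\to0$ a.s.

\emph{Step 2.} For $z\in S$, \eqref{eq:basic} and (A1) give
\begin{multline*}
2\alpha_j\inner{F(z)}{x^j-z}\\
\le\|x^j-z\|^2-\|x^{j+1}-z\|^2+C(\tau_j+\alpha_j^2).
\end{multline*}
Multiplying by $\eps_j$ and summing by parts, we obtain, for large $t$,
\[
\eta_t\inner{F(z)}{\bar x^t-z}\le C\max_{j\in B_t}\eps_j+C\sum_{j\in B_t}|\eps_j-\eps_{j-1}| .
\]
The right side tends to zero, and $\dist(\bar x^t,S)\le\sqrt{e_t}$. By~\eqref{eq:minty}, along any subsequence on which $e_t\to0$, all cluster points of $\bar x^t$ lie in $Z^\star$. Since $x^\dagger=\Pi_{Z^\star}(0)$, the bounded variables
\[
\zeta_t:=[\inner{x^\dagger}{x^\dagger-\bar x^t}]_+
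\]
tend to zero in probability, hence in mean. They tend to zero a.s.\ if $e_t$ does.

\emph{Step 3.} Let $V_j:=\|x^j-x^\dagger\|^2$. By~\eqref{eq:basic}, and by~\eqref{eq:test} with $\eps=0$,
\[
V_{j+1}\le V_j-2\tau_jV_j+2\tau_j\inner{x^\dagger}{x^\dagger-x^j}+C(\alpha_j^2+d_j^2).
\]
In particular, $V_{j'}\le V_j+C(\eta_t+e_t)$ for $k_t\le j\le j'\le k_{t+1}$. We sum the displayed inequality over $B_t$ and use this bound with $j'=k_{t+1}$ in the terms $-2\tau_jV_j$. For large $t$, this gives
\[
(1+2\eta_t)V_{k_{t+1}}\le V_{k_t}+C(\eta_t^2+\zeta_t+e_t).
\]
Hence, $\limsup_t\E V_{k_t}\le C\eta$, and then $\limsup_k\E V_k\le C\eta$. If $e_t\to0$ a.s., the same argument gives $\limsup_kV_k\le C\eta$ a.s. Let $\eta\to0$ along a sequence.
\end{proof}

\subsection{Rate of convergence}

Inequality~\eqref{eq:basic} loses a term of order $\alpha_k^2$ in every step, however close $x^k$ is to $x(\eps_k)$. Under (R2), most of this loss comes from motion across $\Gamma$, which does not accumulate. We remove it by studying $\hat x^k$ in place of $x^k$.

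\begin{theorem}\label{thm:rate}
Let (A1)--(A5) and (R1) hold. Either let (R2) hold, or set $\theta:=0$. Use the power laws~\eqref{eq:power}, with $\alpha_0\eps_0\ge1$ if $a+b=1$, and let
\begin{equation}\label{eq:kappa}
\kappa:=\min\Big\{\gamma b,\ \frac{a-b}{2-\theta}\Big\}.
\end{equation}
Then
\begin{gather*}
\|x^k-x^\dagger\|=\mathcal{O}(k^{-\kappa}\log^3k)\quad\text{a.s.},\\
\big(\E\|x^k-x^\dagger\|^2\big)^{1/2}=\mathcal{O}(k^{-\kappa}\log^3k).
\end{gather*}
For $b=1/(2+(2-\theta)\gamma)$ and $a=1-b$, the exponent $\kappa$ equals $\kappa^\star$ in~\eqref{eq:kstar}.
\end{theorem}

\begin{proof}
The last claim follows by substitution. Note that $a<1$, that $\kappa\le\min\{b,1-2b\}\le1/3$, and that $\tau_k\ge1/(k+1)$ for large $k$. We prove that, for all large $K$,
\begin{equation}\label{eq:goal}
\|x^k-x^\dagger\|\le Ck^{-\kappa}\log^3k\quad\text{on $\Omega_K$, for all $k\ge K^6$}.
\end{equation}
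This suffices. Indeed, $\bigcup_K\Omega_K$ has probability one by Lemma~\ref{lem:feas}. Moreover, for $K=\lfloor k^{1/6}\rfloor$, the complement of $\Omega_K$ contributes $\mathcal{O}(1/k)$ to the mean square error.

From now on we fix a realization in $\Omega_K$, with $K$ large. Constants do not depend on $K$, on the iteration index or on the realization. The symbol $o(1)$ refers to $K\to\infty$, uniformly in the realization and in indices $k\ge K^2$.

\emph{Step 1: a coarse bound.} Let $U_k:=\|x^k-x(\eps_k)\|^2$ and $\kappa_0:=\min\{\gamma b,(a-b)/2\}\le1/4$. For $k\ge K$, \eqref{eq:basic} and~\eqref{eq:test} give
\[
\|x^{k+1}-x(\eps_k)\|^2\le(1-2\tau_k)U_k+C\alpha_k\beta_k .
\]
By (R1), $\|x(\eps_{k+1})-x(\eps_k)\|\le C\eps_k^\gamma/k\le C\tau_k\eps_k^\gamma$. Young's inequality with weight $\tau_k$ then gives
\begin{align*}
U_{k+1}&\le(1-\tau_k)U_k+C\tau_k\big(\beta_k/\eps_k+\eps_k^{2\gamma}\big)\\
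&\le(1-\tau_k)U_k+\Lambda_0\tau_k\varphi_k,
\end{align*}
where $\Lambda_0$ is a constant and $\varphi_k:=k^{-2\kappa_0}\log k+(K/k)^{2/3}$. Since $k^{2/3}\varphi_k$ is nondecreasing, $\varphi_{k+1}\ge(1-\frac34\tau_k)\varphi_k$. Also, $\varphi_K\ge1$. By induction,
\[
U_k\le\max\{4\Lambda_0,\operatorname{diam}(A)^2\}\,\varphi_k,\qquad k\ge K .
\]
For $k\ge K^6$ we have $(K/k)^{2/3}\le k^{-2\kappa_0}$. Together with (R1), this proves~\eqref{eq:goal} for $\theta=0$. The bound also shows that $\|x^k-x^\dagger\|=o(1)$ for $k\ge K^2$. In the remaining steps (R2) holds, so Lemma~\ref{lem:geom} applies to these iterates.

\emph{Step 2: the iterates stay close to $\Sigma$.} Let $\rho_k:=\dist(x^k,\Sigma)$. For $k\ge K^2$, apply~\eqref{eq:basic} and~\eqref{eq:sharp} at a point of $\Sigma$ nearest to $x^k$:
\[
\rho_{k+1}^2\le\rho_k^2-c_1\alpha_k\rho_k+C\alpha_k\beta_k,\qquad c_1>0 .
\]
Hence, there are constants $\Lambda_1,\Lambda_2$ with the following property. If $\rho_k\ge\Lambda_1\beta_k$, then $\rho_{k+1}\le\rho_k-c_1\alpha_k/4$. Otherwise, $\rho_{k+1}\le\Lambda_2\beta_{k+1}$. The second case occurs for some $k\in[K^2,2K^2)$, because the sum of the $\alpha_k$ over this range tends to infinity with $K$. Since $\beta_k-\beta_{k+1}\le c_1\alpha_k/4$, both cases preserve the bound $\rho_k\le\Lambda_2\beta_k$. Therefore,
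\begin{equation}\label{eq:stick}
\|x^k-\hat x^k\|\le\rho_k\le\Lambda_2\beta_k,\qquad k\ge2K^2 .
\end{equation}

\emph{Step 3: motion over a block.} Fix $k\ge2K^2$ and let
\[
l:=k+\lceil\log^2k\rceil,\quad h:=\sum_{j=k}^{l-1}\alpha_j,\quad \sigma_j:=\alpha_j\log^3j .
\]
We abbreviate $\beta:=\beta_l$, $\sigma:=\sigma_l$ and $\eps:=\eps_l$. These sequences vary by a factor $1+o(1)$ over the block, and
\[
\beta=o(h),\qquad h=o(\sigma),\qquad \sigma=o(\eps^\gamma).
\]
Let $w\in\Sigma$ be nearest to $x^k$, and let $Y:=\max_{k\le j\le l}\|x^j-w\|$. Summing~\eqref{eq:basic} with $z=w$, and using~\eqref{eq:sharp} and~\eqref{eq:stick}, gives $Y^2\le C\beta^2+o(h)Y+Ch\beta$. Thus, $Y=o(h)$. It follows that all the points $x^j$, $y^j$ and $\hat x^j$, $k\le j\le l$, are within $o(h)$ of one another.

Let $k\le j<l$. The optimality conditions for the projection onto the polyhedron $C_j$ read
\[
y^j-x^{j+1}=\sum_i\mu_{ji}\nabla g_i(y^j),\qquad\mu_{ji}\ge0 .
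\]
If $\mu_{ji}>0$, the linearization of $g_i$ at $y^j$ vanishes at $x^{j+1}$. Then $g_i(x^{j+1})\ge0$ by convexity, and hence $i\in\cA$. By Carath\'eodory's theorem, we may assume that the gradients with $\mu_{ji}>0$ are independent. Since $\|y^j-x^{j+1}\|\le\dist(y^j,S)\le C\beta$, Lemma~\ref{lem:geom}(\ref{g:indep}) gives $\mu_{ji}\le C\beta$. So $\sum_j\mu_{ji}\le C\sigma$.

We now add the steps of the block, and express $x^k-\hat x^k$ and $x^l-\hat x^l$ by Lemma~\ref{lem:geom}(\ref{g:normal}). Replacing each constraint gradient by its value at $\hat x^l$ costs $\mathcal{O}(h\sigma)$ in total. With $\bar F:=h^{-1}\sum_{j=k}^{l-1}\alpha_jF_{\eps_j}(x^j)$, we obtain
\begin{equation}\label{eq:block}
\frac{\hat x^k-\hat x^l}{h}=\bar F+\sum_{i\in\cA}\mu_i\nabla g_i(\hat x^l)+\mathcal{O}(\sigma),
\end{equation}
where $\mu_i\in\R$ for $i\in\cI$, and $\mu_i=h^{-1}\sum_j\mu_{ji}\ge0$ for $i\in\cJ$. The left side is $o(1)$, and $\bar F=F(x^\dagger)+o(1)$. By Lemma~\ref{lem:geom}(\ref{g:mult}), we may therefore assume that $\mu=\lambda^\dagger+o(1)$. In particular, all the $\mu_i$ are bounded and nonnegative. The coefficients in $\cJ$ have not been changed, so
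\begin{equation}\label{eq:compl}
i\in\cJ,\ \mu_i>0\quad\Longrightarrow\quad g_i(\hat x^l)\ge-Ch .
\end{equation}

\emph{Step 4: comparison with a shifted path.} By~\eqref{eq:compl}, complementarity holds only up to $\mathcal{O}(h)$. To absorb this error, we move the Tikhonov path in the direction $v$ of Lemma~\ref{lem:geom}(\ref{g:v}). Let
\[
z^j:=x(\eps_j)+\sigma_jv,\quad \Delta_j:=\hat x^j-z^j,\quad R:=\|\Delta_l\|+\eps^\gamma .
\]
Since $R$ is bounded, $R\le CR^\theta$. For $k\le j<l$, we have $\Delta_l=x^j-x(\eps)+\mathcal{O}(\sigma)$ and $\eps_j=\eps+\mathcal{O}(\sigma)$. Thus, (A1) and the H\"older continuity of $F$ give
\[
\inner{F(x^j)-F(x(\eps))}{\Delta_l}\ge-C\sigma\|x^j-x(\eps)\|^\theta\ge-C\sigma R^\theta .
\]
Adding the regularization terms and averaging over $j$, we obtain
\begin{equation}\label{eq:Fpart}
\inner{\bar F-F_\eps(x(\eps))}{\Delta_l}\ge\eps\|\Delta_l\|^2-C\sigma R^\theta .
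\end{equation}

The KKT conditions at $x(\eps)$, together with Lemma~\ref{lem:geom}(\ref{g:mult}) and~(\ref{g:sharp}), provide $\lambda\in\R_+^{\cA}$ with
\begin{gather*}
F_\eps(x(\eps))=-\sum_{i\in\cA}\lambda_i\nabla g_i(x(\eps)),\\
\lambda_ig_i(x(\eps))=0,\qquad\|\lambda-\lambda^\dagger\|\le C\eps^{\gamma\theta}.
\end{gather*}
Let $D_i:=g_i(\hat x^l)-g_i(z^l)$. By convexity,
\[
\inner{\nabla g_i(z^l)}{\Delta_l}\le D_i\le\inner{\nabla g_i(\hat x^l)}{\Delta_l}.
\]
Since $\mu,\lambda\ge0$ and $\nabla g_i(x(\eps))=\nabla g_i(z^l)+\mathcal{O}(\sigma)$,
\begin{multline}\label{eq:gpart}
\Big\langle F_\eps(x(\eps))+\sum_{i\in\cA}\mu_i\nabla g_i(\hat x^l),\ \Delta_l\Big\rangle\\
\ge\sum_{i\in\cA}(\mu_i-\lambda_i)D_i-C\sigma R .
\end{multline}
We bound the last sum by means of the expansion
\[
g_i(z^l)=g_i(x(\eps))+\sigma\inner{\nabla g_i(x^\dagger)}{v}+\mathcal{O}(\sigma\eps^\gamma).
\]
\begin{itemize}
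\item If $i\in\cI$, then $g_i(\hat x^l)=g_i(x(\eps))=0$, so $|D_i|\le C\sigma\eps^\gamma$.
\item If $i\in\cJ$ and $\mu_i>0$, then~\eqref{eq:compl} gives $g_i(\hat x^l)\ge-Ch\ge-\sigma/2\ge g_i(z^l)$, so $\mu_iD_i\ge0$.
\item If $i\in\cJ$ and $\lambda_i>0$, then $g_i(z^l)\ge-C\sigma$, while $g_i(\hat x^l)\le C\beta$ by~\eqref{eq:stick}. Since $\lambda_i^\dagger=0$, we get $\lambda_iD_i\le C\sigma\eps^{\gamma\theta}$.
\end{itemize}
The sum is therefore at least $-C\sigma R^\theta$. Combining \eqref{eq:block}, \eqref{eq:Fpart} and~\eqref{eq:gpart}, we arrive at
\begin{equation}\label{eq:key}
\inner{\hat x^k-\hat x^l}{\Delta_l}\ge h\big(\eps\|\Delta_l\|^2-C\sigma R^\theta\big).
\end{equation}

\emph{Step 5: induction over blocks.} Let $\psi_j:=j^{-\kappa}\log^3j+Kj^{-1/2}$. By~\eqref{eq:kappa},
\[
\eps^\gamma\le C\psi_l,\qquad \sigma\le C\eps\,\psi_l^{2-\theta}.
\]
Moreover, $h\eps\ge(l-k)/(l+1)$, so (R1) gives
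\[
\|z^l-z^k\|\le C\eps^\gamma(l-k)/k\le Ch\eps\,\psi_l .
\]
Hence, there is a constant $\Lambda_3$ such that, whenever $\|\Delta_l\|\ge\Lambda_3\psi_l$, the right side of~\eqref{eq:key} is at least $\frac78h\eps\|\Delta_l\|^2$ and $\|z^l-z^k\|\le\frac18h\eps\|\Delta_l\|$. The left side of~\eqref{eq:key} is at most $\|\Delta_l\|(\|\Delta_k\|-\|\Delta_l\|+\|z^l-z^k\|)$. In that case, therefore,
\[
(1+\tfrac34h\eps)\|\Delta_l\|\le\|\Delta_k\| .
\]
Since $j^{1/2}\psi_j$ is nondecreasing, $\psi_k\le(l/k)^{1/2}\psi_l\le(1+\frac34h\eps)\psi_l$. In all cases we conclude that
\[
\|\Delta_l\|/\psi_l\le\max\{\Lambda_3,\ \|\Delta_k\|/\psi_k\}.
\]
Apply this to consecutive blocks, starting from $k=2K^2$, where $\psi_k\ge1/\sqrt2$. It gives $\|\Delta_l\|\le C\psi_l$ at the end of every block. Inside a block, $\|x^j-x^\dagger\|\le\|\Delta_l\|+C\eps^\gamma\le C\psi_j$. Finally, $Kj^{-1/2}\le j^{-1/3}\le j^{-\kappa}$ for $j\ge K^6$, which proves~\eqref{eq:goal}.
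\end{proof}

\begin{remark}[Sampling and nonsmooth constraints]
In this section, the law of $i_k$ enters only through~\eqref{eq:contr}. Both theorems therefore hold for any rule, possibly dependent on the past, that picks each constraint with conditional probability bounded away from zero. Theorem~\ref{thm:conv} and the case $\theta=0$ of Theorem~\ref{thm:rate} do not use Lemma~\ref{lem:geom}. As in \cite{TH}, they remain true without (A4) if subgradients replace gradients.
\end{remark}

\section{A worst-case example}\label{sec:lower}

One family of games shows that both theorems are sharp. The random projections keep one coordinate at a level of order $\alpha_k$. This coordinate pushes another one along $Z^\star$, and only the regularization pulls it back, so $\alpha_k/\eps_k$ must be small. A further coordinate approaches its limit quickly only if $\eps_k$ is small.

\begin{example}\label{ex:hard}
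Let $\gamma,\theta\in(0,1]$, $A=[0,1]^4$ and $m=2$, with $g_1(x)=x_3-x_2$ and $g_2(x)=x_3$. With $u:=x_1+x_2$, let
\begin{align*}
F_1(x)&=-\theta x_2u^{\theta-1}, & F_2(x)&=u^\theta+F_1(x),\\
F_3(x)&=-4, & F_4(x)&=-(1-x_4)^{1/\gamma},
\end{align*}
where $F_1(x):=0$ if $u=0$. For $\gamma=\theta=1$, this is the affine map $F(x)=(-x_2,x_1,-4,x_4-1)$.
\end{example}

We check the assumptions. The pair $(F_1,F_2)$ is positively homogeneous of degree $\theta$ on $\R^2_+$ and smooth away from the origin, hence $\theta$-H\"older. The component $F_4$ is Lipschitz and nondecreasing in $x_4$. Next, $(F_1,F_2)=T^\top\Phi(T(x_1,x_2))$, where $T(x_1,x_2):=(u,x_2)$ and $\Phi(u,r):=(-\theta ru^{\theta-1},u^\theta)$. For $u>0$ and $r\ge0$, the symmetric part of the Jacobian of $\Phi$ is $\operatorname{diag}(\theta(1-\theta)ru^{\theta-2},0)\succeq0$. So $F$ is monotone on $A$. It is the pseudo-gradient of the costs $J_\nu(x)=\int_0^{x_\nu}F_\nu(\Pi_A(t,x_{-\nu}))\,dt$, where $x_{-\nu}$ collects the other actions. The constraints are affine, so (A1)--(A5) and (R2) hold.

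Since $x_3=0$ on $S$, we have $x(\eps)=(0,0,0,1-s)$, where $s(1-s)^{-\gamma}=\eps^\gamma$. The left side has derivative at least $1$ in $s$. Thus, (R1) holds, and $x^\dagger=(0,0,0,1)$.

\begin{theorem}\label{thm:lower}
Apply Algorithm~\ref{alg:main} to Example~\ref{ex:hard}, with any $x^0\in A$ and any positive sequences $(\alpha_k)$ and $(\eps_k)$.
\begin{enumerate}
\item\label{l:nec} If $x^k\to x^\dagger$ in probability, then $\sum_k\tau_k=\infty$, $\sum_{j\in W_k}\alpha_j^2\to0$ and $\liminf_k\eps_k=0$.
\item\label{l:rate} The sequence $k^{\kappa^\star}\|x^k-x^\dagger\|$ does not tend to zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For both items we may assume that $x^k\to x^\dagger$ in probability. Choose positive $\delta_k\to0$ with $\Prob(\|x^k-x^\dagger\|\le\delta_k)\ge3/4$. Write $x^k=(p_k,r_k,w_k,1-s_k)$, and let $\chi_k$ be the indicator of $\{i_k=1\}$. The projection onto $C_k$ simply clips the first and fourth coordinates to $[0,1]$. In particular, $s_k$ is deterministic, so $s_k\le\delta_k$.

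\emph{Step 1: the dynamics.} For large $k$, the fourth coordinate is not clipped at $0$, and therefore
\begin{equation}\label{eq:s}
\tau_k(1-s_k)\le s_{k+1}-s_k+\alpha_ks_k^{1/\gamma}.
\end{equation}
Thus, $\tau_k=o(1+\alpha_k)$. Since $0\le F_2\le2$,
\[
y_2^k\ge(1-\tau_k)r_k-2\alpha_k,\qquad y_2^k+y_3^k\ge2\alpha_k-2[\tau_k-1]_+ .
\]
Suppose that $r_{k+1}<1$. Then $(0,1,0,0)$ is a feasible direction for $C_k$ at $x^{k+1}$, so $r_{k+1}\ge y_2^k$. If $\chi_k=1$, the direction $(0,1,1,0)$ is feasible too, so $2r_{k+1}\ge r_{k+1}+w_{k+1}\ge y_2^k+y_3^k$.

For large $k$ we have $[\tau_k-1]_+\le\alpha_k/2$. Hence, $r_{k+1}\ge\min\{1,\alpha_k/2\}$ with probability at least $1/2$. This forces $\alpha_k\to0$, and then $\tau_k\to0$. Consequently, for large $k$,
\begin{equation}\label{eq:r}
r_{k+1}\ge(1-\tau_k)r_k-2\alpha_k,\qquad r_{k+1}\ge\chi_k\alpha_k .
\end{equation}

\emph{Step 2: accumulated drift.} Let $k$ be large, and let $l\ge k$ satisfy $\sum_{j=k}^l\tau_j\le2$. Then $\tau_j\le1/4$ and $\prod_{j=k}^l(1-2\tau_j)\ge e^{-8}$. With $\delta:=e^8\delta_{l+1}<1$, we claim that
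\begin{equation}\label{eq:drift}
\sum_{j=k}^l\alpha_j^2(\delta+\alpha_j)^{\theta-1}\le64\,\delta/\theta .
\end{equation}
Let $\phi(r):=\theta r(\delta+r)^{\theta-1}$ and $\Psi(r):=\int_0^r\phi$. The function $\phi$ increases and $\phi(r)/r$ does not, so $\Psi$ is convex and $r\phi(r)\le2\Psi(r)$. By~\eqref{eq:r},
\[
\Psi(r_{j+1})\ge(1-2\tau_j)\Psi(r_j)-2\alpha_j\phi(r_j).
\]
With $\omega_j:=\frac{\alpha_j}{2}\phi(\frac{\alpha_j}{2})$, we deduce that
\begin{equation}\label{eq:Psi}
\Psi(r_{j+1})+3\alpha_j\phi(r_j)\ge(1-2\tau_j)\Psi(r_j)+\chi_j\omega_j .
\end{equation}
This is immediate if $\chi_j=0$ or $r_j\ge\alpha_j/2$. Otherwise, $r_j<\alpha_j/2$ and $r_{j+1}\ge\alpha_j$, so that $\Psi(r_{j+1})-\Psi(r_j)\ge\omega_j$.

Consider the event $\mathcal{E}:=\{\|x^{l+1}-x^\dagger\|\le\delta_{l+1}\}$. Since $p_{j+1}\ge(1-\tau_j)p_j$, on $\mathcal{E}$ we have $p_j\le\delta<1$ for $k\le j\le l+1$. The first coordinate is then not clipped, and
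\[
p_{j+1}\ge(1-\tau_j)p_j+\alpha_j\phi(r_j),\qquad k\le j\le l .
\]
By~\eqref{eq:Psi}, the quantity $Q_j:=3p_j+\Psi(r_j)$ satisfies $Q_{j+1}\ge(1-2\tau_j)Q_j+\chi_j\omega_j$. Since $\Psi(r)\le r$ on $[0,1]$, we obtain, on $\mathcal{E}$,
\[
\sum_{j=k}^l\chi_j\omega_j\le e^8Q_{l+1}\le4\delta .
\]
Now $\Prob(\mathcal{E}\cap\{\chi_j=1\})\ge1/4$, so integration over $\mathcal{E}$ gives $\sum_j\omega_j\le16\delta$. As $\omega_j\ge\frac\theta4\alpha_j^2(\delta+\alpha_j)^{\theta-1}$, this proves~\eqref{eq:drift}.

\emph{Step 3: proof of~\ref{l:nec}).} If $\sum_k\tau_k$ were finite, we could fix a large $k$ and let $l\to\infty$ in~\eqref{eq:drift}, which would give $\alpha_k=0$. So the sum diverges. For large $k$, \eqref{eq:drift} applies to $W_k=\{k,\ldots,l\}$ and yields $\sum_{j\in W_k}\alpha_j^2\to0$. Summing~\eqref{eq:s} gives, for large $k$,
\begin{equation}\label{eq:half}
\sum_{j\in W_k}\alpha_js_j^{1/\gamma}\ge\frac12 .
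\end{equation}
Hence, $\sum_{j\in W_k}\alpha_j\to\infty$, while $\sum_{j\in W_k}\alpha_j\eps_j\le2$. Thus, $\liminf_k\eps_k=0$.

\emph{Step 4: proof of~\ref{l:rate}).} Suppose the contrary. We can then choose $\delta_k=o(k^{-\kappa^\star})$. Split $W_k=\{k,\ldots,l\}$ according to whether $\alpha_j>\delta$. By~\eqref{eq:drift},
\[
\sum_{\alpha_j>\delta}\alpha_j\le C\delta^{1-\theta}\le C,\qquad\sum_{\alpha_j\le\delta}\alpha_j^2\le C\delta^{2-\theta}.
\]
The first group contributes $o(1)$ to~\eqref{eq:half} as $k\to\infty$. By the Cauchy--Schwarz inequality, and since $2\kappa^\star/\gamma<1$, the square of the contribution of the second group is at most
\[
C\delta^{2-\theta}\sum_{j\le l}s_j^{2/\gamma}=o\big(l^{\,1-(2-\theta)\kappa^\star-2\kappa^\star/\gamma}\big).
\]
The exponent is zero by~\eqref{eq:kstar}. This contradicts~\eqref{eq:half}.
\end{proof}

We can now answer Problem~\ref{prob:main}.

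\begin{corollary}\label{cor:answer}\leavevmode
\begin{enumerate}
\item Let $(\eps_k)$ be nonincreasing. Algorithm~\ref{alg:main} converges to $x^\dagger$ in mean square in every game satisfying (A1)--(A5) if and only if~\eqref{eq:new} holds. For powers of $k+1$, this means $0<b<a$ and $a+b\le1$.
\item The optimal exponent of Algorithm~\ref{alg:main} is $\kappa^\star$ under (A1)--(A5), (R1) and (R2). Without (R2), it is $\gamma/(2+2\gamma)$.
\item Let $F$ and the $g_i$ be affine, and let (A1) and (A2) hold. With $\alpha_k=(k+1)^{-2/3}$ and $\eps_k=(k+1)^{-1/3}$, the error is $\mathcal{O}(k^{-1/3}\log^3k)$, a.s.\ and in root mean square. There is one such game in which no parameters make it $o(k^{-1/3})$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
1) Combine Theorems~\ref{thm:conv} and~\ref{thm:lower}(\ref{l:nec}), noting that $\sum_j|\eps_j-\eps_{j-1}|<\infty$. For powers, \eqref{eq:new} requires $b>0$ and $a+b\le1$, and it fails if $a\le b$, since then $\alpha_j^2\ge c\tau_j$.

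2) Combine Theorems~\ref{thm:rate} and~\ref{thm:lower}(\ref{l:rate}). For the second claim, use $\theta=0$ in the former and arbitrarily small $\theta>0$ in the latter.

3) By Lemma~\ref{lem:path}, Theorem~\ref{thm:rate} applies with $\gamma=\theta=1$. For these values, Example~\ref{ex:hard} is affine.
\end{proof}

\section{Conclusion}

We have found the exponent at which the regularized random linearized projection method of \cite{TH} can select the minimum-norm v-GNE, together with parameters that attain it. We have also characterized its convergence for nonincreasing regularization. The upper and lower bounds differ by a factor $\log^3k$, and the constants depend on the game. The lower bound covers all deterministic parameter sequences in Algorithm~\ref{alg:main}, but it does not cover other algorithms. We do not know whether the constant rank condition in (R2) can be dropped without lowering the exponent.

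\appendix

\section*{Proof of Lemma~\ref{lem:path}}

1) By the Tarski--Seidenberg theorem, the bounded map $\eps\mapsto x(\eps)$ is semialgebraic. For small $\eps$, it is therefore a convergent power series in $\eps^{1/N}$ for some integer $N\ge1$ (Puiseux expansion; see \cite{BCR}). The constant term is $x^\dagger$, so $\|x(\eps)-x^\dagger\|=\mathcal{O}(\eps^\gamma)$ holds at least for $\gamma=1/N$. Whenever this bound holds, all other terms of the series have exponents at least $\gamma$. Termwise differentiation gives $\|x'(\eps)\|\le C\eps^{\gamma-1}$, and integration gives (R1).

2) A semialgebraic subset of $\R$ is a finite union of points and intervals. Hence, the set of constraints active at $x(\eps)$ is the same for all small $\eps$. Written as equalities, these constraints define an affine subspace $\{z+Q\xi\}$, where $Q$ has orthonormal columns. If this subspace is a point, the path is constant. Otherwise, $x(\eps)=z+Q\xi$ with $Q^\top F_\eps(z+Q\xi)=0$. This linear system in $\xi$ has coefficients affine in $\eps$, and it is nonsingular because $F_\eps$ is strongly monotone along the subspace. By Cramer's rule, $x(\eps)$ is a rational function of $\eps$. Being bounded, it has no pole at $0$, so it is Lipschitz continuous near $0$.
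\hfill$\blacksquare$

\end{document}
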